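\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{v^{\Pi}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lam}{\lambda}

\begin{document}
\title{The Optimal Temperature for Learning to Stop a Diffusion, with Application to American Basket Puts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reinforcement learning method of \cite{DSXZ} approximates an optimal stopping problem using a penalty factor $K$ and a temperature $\lam$, and stops once the resulting Bernoulli policy has parameter at least $1/2$. We ask which temperature gives the best stopping rule. The answer is not zero, because the penalty and the entropy move the free boundary in opposite directions. For a general diffusion we compute the displacement at smooth boundary points. Its leading term vanishes exactly when $\lam$ is a universal multiple $\theta_*\approx0.825$ of the cost of waiting. For an American put with strike $\Gamma$ on a Black--Scholes basket of any dimension and with interest rate $\rho$, we determine the asymptotic regret at every temperature. It has exact order $K^{-3/2}\log K$ at $\lam_*=\theta_*\rho\Gamma$, and order at least $K^{-1}$ at every other fixed temperature. No temperature achieves a better order, even if it is chosen using $K$ and the model. The temperature $\lam_*$ does not depend on the volatilities, correlations, maturity or dimension.

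\medskip\noindent\textbf{Keywords:} Optimal stopping, reinforcement learning, temperature, penalty method, free boundary, basket option.
\end{abstract}

\section{Introduction}

An agent who learns to solve an optimal stopping problem must eventually use what she has learned. The holder of an American option, for example, may randomize during training, but her payoff is determined by the exercise rule that she adopts afterwards.

\cite{DSXZ} give a method for both stages within the continuous-time reinforcement learning (RL) framework of \cite{WZZ}. They penalize the variational inequality with a factor $K$, randomize the resulting binary control, and reward its entropy with a temperature $\lam$. Their \emph{execution policy} stops as soon as the optimal Bernoulli parameter reaches $1/2$. They bound the error in the value function by $O(1/K+\lam)$ and leave the choice of temperature open.

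Such a bound suggests that entropy is a cost, accepted for the sake of training, and that an agent able to solve the exploratory problem exactly should take $\lam=0$. There is, however, a second effect. A finite penalty lowers the value of waiting, so the execution policy stops too early. Entropy raises that value, so the policy stops later. Can the two errors cancel? If so, can the cancelling temperature be found without knowing the model?

We answer both questions affirmatively. Let $h$ be the rate at which the discounted payoff loses value in the stopping region. For a general diffusion, a smooth part of the free boundary is displaced by $\xi(\lam/h)/\sqrt K$ to leading order, in units of the normal volatility. The function $\xi$ is explicit, is the same for all problems, and has a single zero $\theta_*$. For a put on a basket of stocks without dividends, $h=\rho\Gamma$ is the interest on the strike. Thus one known constant cancels the displacement along the whole boundary. In the Black--Scholes market we prove that the regret $\Reg(K,\lam)$ of the execution policy satisfies
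\[
K\Reg(K,\theta\rho\Gamma)\longrightarrow\rho\Gamma\,\xi(\theta)^2\,
\E[e^{-\rho\tau^*};\tau^*<T]\qquad(0\le\theta<1/\log2),
\]
where $\tau^*$ is the optimal exercise time, and that
\[
\Reg(K,\theta_*\rho\Gamma)\asymp\inf_{\lam\ge0}\Reg(K,\lam)\asymp K^{-3/2}\log K .
\]
The last rate comes from the final period of length about $K^{-1}\log K$, in which the exercise boundary moves too fast for the cancellation to work.

Error estimates for related schemes have been obtained by several authors. \cite{Dong} and \cite{CFL} bound the value error of other entropy regularizations by $O(\lam\log(1/\lam))$; the latter take $K=1/\lam$. Without entropy, \cite{BHW} show that the threshold rule derived from a stopping intensity does at least as well as that intensity. This gives regret $O(K^{-1/2})$ for Lipschitz rewards, and $O(1/K)$ whenever the classical penalty estimate holds. \cite{WZ} obtain the sharp value error $1/K$ for policy iteration with increasing penalties, together with convergence of the induced stopping times. Our results differ in two respects. First, the regret is of smaller order than $1/K$, which we show to be impossible at zero temperature. Second, the temperature stays fixed as $K\to\infty$.

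The closest analysis of the boundary is that of \cite{HRW}. For a one-asset put and $\lam=0$, they derive by formal matched asymptotics the displacement $1/\sqrt{2K}$ and the leading value error. The case $\theta=0$ of our theorems proves these formulas and extends them to baskets. Earlier, \cite{DW} solved a perpetual problem with Poisson stopping opportunities explicitly. The idea of smoothing a penalty so as to remove a displacement appears in fluid mechanics, where \cite{HVB} tune a spatial mask around a prescribed wall. In our problem the boundary is unknown, the smoothing acts on the solution, and the boundary has unbounded speed near maturity. Our estimates on that boundary use the regularity scheme of \cite{Caf} and \cite{BG}, and probabilistic derivative formulas like those of \cite{DS}. Smoothness before maturity for multi-asset options is studied by \cite{LS}, and the one-asset behavior at maturity by \cite{BBRS}. We need, and prove, bounds that are uniform up to maturity in every dimension.

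Section \ref{s:gen} locates the boundary of the execution policy for a general diffusion. Section \ref{s:put} determines the regret and the optimal temperature for basket puts, and Section \ref{s:con} concludes. The proofs are in Appendix \ref{s:proofs}. Appendix \ref{s:BH} states the boundary Harnack estimates that we quote.

\section{The execution policy for a general diffusion}\label{s:gen}

Let $dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$ in $\R^n$. The coefficients are continuous, and Lipschitz in $x$ uniformly in $t$. The matrix $a=\sigma\sigma^\top$ is bounded and uniformly positive definite. For a bounded continuous payoff $g$ and a discount rate $\rho\ge0$, put
\[
v(t,x)=\sup_{t\le\tau\le T}\E_{t,x}\big[e^{-\rho(\tau-t)}g(\tau,X_\tau)\big],\qquad
\A=\partial_t+\tfrac12\textstyle\sum_{i,j}a_{ij}\partial_{ij}+\mu\cdot\nabla-\rho .
\]
Write $w=v-g$ and $\St=\{w=0,\ t<T\}$. The first time $\tau^*$ at which $w=0$ is optimal. We use $r_\pm=\max(\pm r,0)$. The letters $c,C$ denote positive constants that do not depend on $K$ and may change from line to line.

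\subsection{Exploratory formulation}

The exploratory value function of \cite{DSXZ} is the bounded solution of
\begin{equation}\label{hjb}
\A\vp+\beta_\lam\big(K(\vp-g)\big)=0,\qquad\vp(T,\cdot)=g(T,\cdot),
\end{equation}
where $\beta_0(z)=z_-$ and, for $\lam>0$,
\[
\beta_\lam(z)=\max_{0\le\pi\le1}\big\{-\pi z-\lam\pi\log\pi-\lam(1-\pi)\log(1-\pi)\big\}
=\lam\log(1+e^{-z/\lam}).
\]
The maximizer is $\pi^*=1/(1+e^{K(\vp-g)/\lam})$. The condition $\pi^*\ge1/2$ therefore defines the execution policy
\[
\tau=\tau_{K,\lam}=\inf\{t\ge0:\vp(t,X_t)\le g(t,X_t)\}\le T .
\]
Its \emph{regret} is
\[
\Reg(K,\lam)=v(0,X_0)-\E[e^{-\rho\tau}g(\tau,X_\tau)].
\]
These definitions also apply at $\lam=0$, where $\vp$ is the classical penalized value $v^K$. In this section $\lam$ may be a bounded continuous function of $(t,x)$.

Equations hold almost everywhere, for functions whose derivatives $f_t,\nabla f,\nabla^2f$ are locally integrable to every power. By \emph{comparison} we mean the following consequence of the It\^o--Krylov formula. If $f$ is bounded and continuous on the closure of a domain and $\A f\ge0$ on $\{f>0\}$, then $f$ is at most the expected value of $f_+$ at the exit from that domain. Since $\beta_\lam(z)$ decreases in $z$ and increases in $\lam$, both $\vp$ and $\tau$ are nondecreasing in $\lam$.

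As in \citet[Section 2.1]{DSXZ}, we assume the classical penalty estimate
\begin{equation}\label{pen}
v-v^K\le C_0/K .
\end{equation}
We will verify it for basket puts. The first observation is that convergence does not require $\lam\to0$.

\begin{lemma}\label{l:apriori}
The function $Z=K(\vp-v)$ satisfies
\[
-C_0\le Z(t,x)\le(\sup\lam)\log(1+K(T-t)).
\]
\end{lemma}

\subsection{The transition layer}

Near the free boundary, $\vp-g$ has size $1/K$ and varies over distances of size $1/\sqrt K$. Since $\beta_{\theta h}(hz)=h\beta_\theta(z)$, the rescaled equation has only one parameter, the ratio $\theta$ of the temperature to $h=-\A g$.

For $0\le\theta<1/\log2$, let $z_\theta\in[-1,0)$ be the root of $\beta_\theta(z)=1$, and define
\begin{equation}\label{xi}
F_\theta(z)=\int_{z_\theta}^z(1-\beta_\theta(r))\,dr,\qquad
\xi(\theta)=\sqrt{F_\theta(0)}-\frac12\int_0^\infty\frac{\beta_\theta(z)}{\sqrt{F_\theta(z)}}\,dz .
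\end{equation}

\begin{lemma}\label{l:profile}
\textup{(i)} The equation $\frac12U''=1-\beta_\theta(U)$ has a solution on $\R$ with $U'>0$, $U(-\infty)=z_\theta$ and $U(\xi(\theta))=0$. The function $\phi(r)=U(r)-r_+^2$ is bounded, and $|\phi'|+|\phi''|\le Ce^{-\gamma|r|}$ for some $\gamma>0$.

\textup{(ii)} The function $\xi$ is continuous and strictly decreasing, with $\xi(0)=1/\sqrt2$ and $\xi(\theta)\to-\infty$ as $\theta\uparrow1/\log2$. Hence it has a unique zero $\theta_*$.
\end{lemma}

Quadrature in \eqref{xi} gives $\theta_*\approx0.825$. The proofs do not use this numerical value.

\subsection{Displacement of the free boundary}

We state the basic estimate in a form that can be rescaled. Let $Q_r=\{|t|<r^2,\ |x|<r\}$. We say that $(\A,h,d,w)$ is \emph{$M$-regular} if, on $Q_1$, the coefficients of $\A$ and the $C^{1,2}$ norms of $h$ and $d$ are at most $M$, and
\begin{gather*}
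a\ge I/M,\qquad h\ge1/M,\qquad a\nabla d\cdot\nabla d\ge1/M,\qquad|a\nabla d\cdot\nabla d-1|\le M|d|,\\
w\ge d_+^2/M,\qquad|w-hd_+^2|\le Md_+^3 .
\end{gather*}

\begin{lemma}[Layer estimate]\label{l:layer}
Let $(\A,h,d,w)$ be $M$-regular, $0\le\theta<1/\log2$ and $\Lambda\ge1$. Suppose that $|Z|\le\Lambda$ and
\begin{equation}\label{Zeq}
\A Z=N^2h\big\{\one_{\{d\le0\}}-\beta_\theta\big((N^2w+Z)/h\big)\big\}\quad\text{in }Q_1 .
\end{equation}
There is $C=C(n,M,\theta)$ such that, if $N\ge C\Lambda$, then in $Q_{1/2}$
\begin{equation}\label{layer}
|Z-h\phi(Nd)|\le C\Lambda(N^{-1}+d_+),
\end{equation}
and $N^2w+Z$ has the sign of $Nd-\xi(\theta)$ wherever $|Nd-\xi(\theta)|\ge C\Lambda/N$.
\end{lemma}

Call $P\in\partial\St$, with time coordinate in $(0,T)$, a \emph{smooth boundary point} if the following hold near $P$. The functions $\mu,\sigma,g$ are smooth, $h=-\A g$ is positive, and $\St=\{d\le0\}$ for a smooth function $d$ with $|\sigma^\top\nabla d|=1$ on $\{d=0\}$. Thus $d$ measures distance to the boundary in units of the normal volatility.

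\begin{theorem}[Boundary displacement]\label{t:disp}
Let $P$ be a smooth boundary point at which $\theta=\lam(P)/h(P)<1/\log2$.

\textup{(i)} Suppose that $\lam=\theta h$ near $P$. In a fixed neighborhood of $P$ and for all large $K$, the function $\vp-g$ has the sign of $d-\xi(\theta)/\sqrt K$ wherever
\[
\big|d-\xi(\theta)/\sqrt K\big|\ge CK^{-1}\log K .
\]

\textup{(ii)} In general, for each $\ep>0$ the same holds in some neighborhood of $P$ with $\ep/\sqrt K$ in place of $CK^{-1}\log K$.
\end{theorem}

The choice $\lam=\theta_*h$ therefore reduces the boundary error from order $K^{-1/2}$ to $O(K^{-1}\log K)$.

\begin{remark}
The right temperature can be recognized from the policy itself. In case \textup{(i)} with $\theta>0$, estimate \eqref{layer} gives $\pi^*\to1/(1+e^{z_\theta/\theta})=1-e^{-1/\theta}$ at the interior points of $\St$ near $P$. The leading displacement vanishes exactly when this limit is $1-e^{-1/\theta_*}\approx0.70$.
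\end{remark}

\section{American basket put options}\label{s:put}

Consider $n\ge1$ stocks with $dX^i_t=X^i_t(\rho\,dt+(\sigma\,dW_t)_i)$, where $\rho>0$ and $\sigma$ is a constant invertible matrix. The payoff is $g=(\Gamma-\Sigma)_+$, where $\Sigma=\sum_ix_i$; positive weights can be absorbed into the prices. In logarithmic coordinates this is a problem of the type in Section \ref{s:gen}. From now on the temperature is constant, and we assume $v(0,X_0)>g(X_0)$.

The value $v$ is a strong solution of its variational inequality \citep{JLL}. It is positive before $T$, so $\St\subset\{\Sigma<\Gamma\}$. Since $\A\Sigma=0$,
\begin{equation}\label{veq}
\A v=-h\one_\St,\qquad \A Z=K\{h\one_\St-\beta_\lam(Kw+Z)\},\qquad h=\rho\Gamma .
\end{equation}
In particular $v-h/K$ is a subsolution of \eqref{hjb} with $\lam=0$, so \eqref{pen} holds with $C_0=h$. Also, $\vp$ dominates the European price. We record the consequence:
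\begin{equation}\label{nostop}
\text{for $t<T$,}\qquad \vp>g\quad\text{wherever }\Sigma\ge\Gamma\text{ or }Kw>h .
\end{equation}

\subsection{Regret and optimal temperature}

Let $q=\E[e^{-\rho\tau^*};\tau^*<T]>0$ be the discounted probability of early exercise.

\begin{theorem}[Regret at a fixed temperature]\label{t:regret}
\textup{(i)} If $0\le\lam<\rho\Gamma/\log2$, then
\[
\lim_{K\to\infty}K\Reg(K,\lam)=\rho\Gamma\,q\;\xi\Big(\frac{\lam}{\rho\Gamma}\Big)^2 .
\]
\textup{(ii)} If $\lam\ge\rho\Gamma/\log2$, then $\tau=T$ for every $K$, and the regret is the entire early exercise premium.
\end{theorem}

The limit in (i) vanishes only at $\lam_*=\theta_*\rho\Gamma$. Our main result gives the order of what remains.

\begin{theorem}[Optimal temperature]\label{t:main}
There are $c,C>0$ such that, for all large $K$,
\[
c\,\frac{\log K}{K^{3/2}}\ \le\ \inf_{\lam\ge0}\Reg(K,\lam)\ \le\ \Reg(K,\lam_*)\ \le\ C\,\frac{\log K}{K^{3/2}} .
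\]
\end{theorem}

The constants depend on the model and on the initial state. The temperature $\lam_*$ depends only on the interest rate and the strike.

\subsection{The two boundaries near maturity}

The proofs require a version of Theorem \ref{t:disp} that is uniform up to $T$. We use the coordinates $y=\sigma^{-1}\log x=(y',y_n)$. The state is then $Y_t=y^0+mt+W_t$ for a constant vector $m$, and $\A=\partial_t+\frac12\Delta+m\cdot\nabla-\rho$. After a rotation, $\sigma e_n=\kappa(1,\dots,1)^\top$ with $\kappa>0$. Hence
\[
k(y):=\kappa^{-1}\log(\Sigma(y)/\Gamma)=y_n-b_T(y')
\]
for a Lipschitz function $b_T$. The option is in the money when $k<0$. We extend the problem to $t\in[-T,T]$, write $s=T-t$, and put
\[
L(s)=\log(e+1/s),\quad \ell(s)=\sqrt{s/L(s)},\quad H(s)=\sqrt{sL(s)},\quad N(s)=\sqrt K\,\ell(s).
\]
The last three functions are increasing. Finally, let $u=v-\Gamma+\Sigma$. Then $u\ge w$, with equality when $k\le0$.

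\begin{lemma}[The optimal boundary]\label{l:geom}
We have $\St=\{y_n\le b(t,y')\}$ for a smooth function $b$. Put
\[
D=y_n-b(t,y'),\qquad d=D/\sqrt{1+|\nabla'b|^2}.
\]
There are constants $c_*,c_1,M>0$ with the following properties.

\textup{(i)} $|\nabla'b|\le C$, \ $0\le b_t\le C/\ell(s)$, \ and \ $3c_*H(s)\le b_T-b\le CH(s)$.

\textup{(ii)} If $k\le0$, then $D\le C$ and $u\ge cD_+^2$. If $k\ge-3c_*H(s)$, then $u\ge cs^{3/4}$.

\textup{(iii)} Take a boundary point with time to maturity $s_0\in(0,T]$, and let $\ell_0=c_1\ell(s_0)$. The translate of $Q_{\ell_0}$ centered at this point lies in $\{s_0/2\le s\le2s_0,\ k\le-c_*H(s)\}$. After its parabolic dilation to $Q_1$, the data $(\ell_0^2\A,h,d/\ell_0,w/\ell_0^2)$ are $M$-regular.
\end{lemma}

Thus $N(s)$ compares the scale on which the optimal boundary is regular with the width of the layer. Let $p(t,y)$ be the probability that $k(Y)\ge0$ at some time in $[t,T]$, given $Y_t=y$.

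\begin{lemma}[The boundary of the execution policy]\label{l:rule}
Fix $\lam=\theta h$ with $0\le\theta<1/\log2$. There are $C$ and $N_0\ge1$ such that the following hold for all large $K$.

\textup{(i)} $Z\le C+\lam\log(1+Ks)\,p$. Where $k\le-c_*H(s)$, we have $p\le C/L(s)$ and $Z\le C\log(e+N(s))$.

\textup{(ii)} Suppose $s\le T$ and $N(s)\ge N_0$, and let $\ep(s)=C\log(e+N(s))/N(s)$. Then $\vp\le g$ where $\sqrt Kd\le\xi(\theta)-\ep(s)$, and $\vp>g$ where $\sqrt Kd\ge\xi(\theta)+\ep(s)$.

\textup{(iii)} For every $s\in(0,T]$, we have $\vp\le g$ where $D\le-C/\sqrt K$.
\end{lemma}

\subsection{Comparison with Dai et al.\ (2024)}

\citet[Section 4.4]{DSXZ} compute two prices from the execution policy. The first, $\mathcal P_{\rm stopping}$, is the expected discounted payoff of $\tau$, so its error is $\Reg(K,\lam)$. The second, $\mathcal P_{\rm control}$, is the value of a binary control in the penalized problem, and is at most $v^K$. The discounted process $v^K(t,X_t)$ is a martingale until $\tau_{K,0}$. For large $K$, Theorem \ref{t:regret} therefore gives
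\[
v(0,X_0)-\mathcal P_{\rm control}\ \ge\ (v-v^K)(0,X_0)=\Reg(K,0)\sim\frac{\rho\Gamma q}{2K}.
\]
This proves the value expansion of \cite{HRW}. It also shows that only $\mathcal P_{\rm stopping}$ can gain in order from the choice of temperature.

The put experiment of \cite{DSXZ} has $\rho\Gamma=2.4$, so $\lam_*\approx1.98$ and $\rho\Gamma/\log2\approx3.46$. They observe that the error of $\mathcal P_{\rm stopping}$ is not monotone for $\lam\le1$, and suggest sampling error as the cause. Theorem \ref{t:regret} shows that the leading error of the exact policy actually decreases on that range. Their experiment uses a moderate $K$, discrete time and neural networks, so we do not claim a quantitative explanation of it.

\section{Conclusions}\label{s:con}

Entropy can correct the error that penalization makes in a stopping rule. At smooth boundary points of a general diffusion, the correcting temperature is a universal multiple of the cost of waiting. For Black--Scholes basket puts it is known without knowing the volatility matrix. It lowers the regret from order $K^{-1}$ to order $K^{-3/2}\log K$, the best order available from any constant temperature.

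Our results concern the exact solution of the exploratory equation in continuous time. They do not cover errors from sampling, time discretization or function approximation. For general diffusions we have located the boundary, but have not proved a regret rate. It would also be interesting to know whether a temperature that varies near maturity can improve the rate while remaining independent of the model.

\appendix
\section{Proofs of statements}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:apriori}}

The lower bound follows from $\vp\ge v^K$. Put $\bar\lam=\sup\lam$ and $\psi(t)=\bar\lam K^{-1}\log(1+K(T-t))$. Where $\vp>v+\psi$, we have
\[
\beta_\lam(K(\vp-g))\le\beta_{\bar\lam}(K\psi)\le\frac{\bar\lam}{1+K(T-t)}\le-\A\psi .
\]
Since $e^{-\rho t}v(t,X_t)$ is a supermartingale, $e^{-\rho t}(\vp-v-\psi)(t,X_t)$ is a bounded submartingale until it first becomes nonpositive. This happens by time $T$, so it cannot start from a positive value.

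\subsection{Proof of Lemma \ref{l:profile}}

(i) Solve $U'=2\sqrt{F_\theta(U)}$ with values in $(z_\theta,\infty)$. The function $F_\theta$ has a nondegenerate double zero at $z_\theta$ and grows linearly. Hence $U$ is defined on $\R$, satisfies the second-order equation, and grows quadratically at $+\infty$. Moreover $U-z_\theta$, $U'$ and $U''$ decay exponentially at $-\infty$.

At $+\infty$, $U''-2=-2\beta_\theta(U)$ decays faster than exponentially. We can therefore translate $U$ so that $U'(r)-2r\to0$, which gives the bounds on $\phi$. If $r_0$ is the zero of $U$, then
\[
0=U'(r_0)-2r_0-2\int_{r_0}^\infty\beta_\theta(U(r))\,dr .
\]
The substitution $z=U(r)$ gives $r_0=\xi(\theta)$.

(ii) For $z\ge0$ we have $F_\theta(z)=\int_{-\infty}^z(1-\beta_\theta)_+$. Since $\beta_\theta$ strictly increases in $\theta$, both $F_\theta(z)$ and $\xi(\theta)$ strictly decrease. Continuity follows by dominated convergence, and $F_0(0)=1/2$ gives $\xi(0)$. At $\theta=1/\log2$ we have $\beta_\theta(0)=1$ and $F_\theta(z)\le z^2/4$ for $z\ge0$. By monotone convergence, the second integral in \eqref{xi} diverges as $\theta\uparrow1/\log2$.

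\subsection{Proof of Lemma \ref{l:layer}}

Let $\mathcal F[Z]$ be the left side of \eqref{Zeq} minus its right side. Put $r=Nd$ and $\hat U=N^2w/h+\phi(r)$. Regularity gives
\begin{equation}\label{Uhat}
|\hat U-U(r)|\le Cr_+^3/N,\qquad \min(\hat U,U(r))\ge cr_+^2-C .
\end{equation}
As $\beta_\theta'$ decays exponentially at $+\infty$, it follows that $|\beta_\theta(\hat U)-\beta_\theta(U(r))|\le Ce^{-\gamma|r|}/N$. Also $\frac12\phi''=\one_{\{r\le0\}}-\beta_\theta(U)$, and
\[
\A(h\phi(Nd))=\tfrac12N^2h\phi''(r)+O\big(N|r\phi''(r)|+N|\phi'(r)|+1\big).
\]
After decreasing $\gamma$, we obtain
\begin{equation}\label{res}
|\mathcal F[h\phi(Nd)]|\le R:=C_1(1+Ne^{-\gamma N|d|}).
\end{equation}
On $\{d\le0\}$ we have $\hat U\in[z_\theta,U(0)]$. In a neighborhood of this interval $\beta_\theta'\le-c$; for $\theta=0$ this uses $U(0)<0$. Consequently $h\phi(Nd)+E$ and $h\phi(Nd)-E$ are a supersolution and a subsolution of \eqref{Zeq} whenever $E\ge0$ and
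\begin{equation}\label{barrier}
\A E+R\le cN^2\min(E,1)\one_{\{d\le0\}} .
\end{equation}

Fix $(t_0,x_0)\in Q_{1/2}$ and work on $\{t_0\le t\le t_0+\frac14,\ |x-x_0|\le\frac12\}$. Set $\omega=|x-x_0|^2+t-t_0$ and $E=A_0\Lambda(\omega+A_1G(d))$, where
\[
G(z)=\frac{A_2}N+
\begin{cases}
\dfrac{1-e^{-\nu z}}{\nu}+\dfrac{1-e^{-\gamma Nz}}{\gamma N},&z\ge0,\\[8pt]
\dfrac{2(e^{Nz}-1)}N,&z\le0,
\end{cases}
\]
and $A_2>2$. This function is positive and $C^{1,1}$, with $G'(0)=2$. For large $\nu$ and $N$,
\[
\A G(d)\le-c(1+Ne^{-\gamma Nd})\ \text{ on }\{d>0\},\qquad
\A G(d)\le CN\ \text{ on }\{d<0\},
\]
with constants independent of $A_2$.

Choose $A_1\ge1$ so that $\A(\omega+A_1G(d))\le-(1+Ne^{-\gamma Nd})$ on $\{d>0\}$. Next choose $A_0\ge C_1$ so that $A_0\Lambda/4\ge\sup|Z-h\phi(Nd)|$. Then \eqref{barrier} holds on $\{d>0\}$. On $\{d<0\}$ its left side is at most $CA_0A_1\Lambda N$, and its right side is at least $c\min\{A_0A_1(A_2-2)\Lambda N,N^2\}$. So it holds there too if $A_2$ is large and $N\ge C\Lambda$.

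On the exit boundary of the cylinder, $\omega\ge1/4$. Comparison gives $|Z-h\phi(Nd)|\le E$, and evaluating at $(t_0,x_0)$ proves \eqref{layer}.

Finally, $V=(N^2w+Z)/h$ satisfies $|V-\hat U|\le C\Lambda(1+r_+)/N$. By \eqref{Uhat}, $V>0$ when $r$ exceeds a constant $r_1>\xi(\theta)$. For $r\le r_1$ we have $|V-U(r)|\le C\Lambda/N$, while $|U(r)|\ge c\min(|r-\xi(\theta)|,1)$. This gives the assertion about the sign.

\subsection{Proof of Theorem \ref{t:disp}}

Near $P$, the function $w$ solves $\A w=h\one_{\{d>0\}}$ and has a continuous spatial gradient. By Schauder theory it is smooth up to the boundary from the side $\{d>0\}$. Since $w$ and $\nabla w$ vanish on $\{d=0\}$, we can write $w=fd_+^2$ with $f$ smooth. The equation gives $f=h$ on $\{d=0\}$. The data are therefore $M$-regular after a dilation by a small fixed length $\ell_0$. By Lemma \ref{l:apriori}, we can apply Lemma \ref{l:layer} with $N=\ell_0\sqrt K$ and $\Lambda=C\log K$. This proves (i).

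For (ii), choose temperatures $\lam^-\le\lam\le\lam^+$ that equal $\theta^\pm h$ near $P$, with $\theta^\pm$ close to $\theta$. Apply (i) to both, and use the monotonicity of $\vp$ in $\lam$ and the continuity of $\xi$.

\subsection{Proof of Lemma \ref{l:geom}}

\emph{Step 1: spatial estimates.}
The function $v$ is nonincreasing in $t$, convex in $x$, and $1$-Lipschitz in each $x_i$. Hence $u$ is convex in $x$ and nondecreasing in each $x_i$. It follows that $u$ is convex in $y$. Since $u_n:=\partial_{y_n}u=\kappa\sum_ix_iu_{x_i}$, it also follows that
\begin{equation}\label{cone}
|\nabla u|\le Cu_n .
\end{equation}
The value $v$ is at most the sum of $n$ one-asset perpetual puts with strike $\Gamma/n$. Each equals its payoff at small prices, so $u=0$ when $\Sigma\le c$. Thus $\St=\{u=0,\ t<T\}=\{y_n\le b\}$, where $b_T-C\le b<b_T$ and $b$ is nondecreasing in $t$ and uniformly Lipschitz in $y'$.

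At a fixed time, $\frac12\Delta u+m\cdot\nabla u=h+\rho u-u_t\ge h$ on $\{u>0\}$. Apply the maximum principle to $u-c|y-\bar y|^2$, where $u(t,\bar y)>0$, and let $\bar y$ tend to the free boundary. This shows that the supremum of $u$ on a ball of radius $r\le1$ centered on the free boundary is at least $cr^2$. With \eqref{cone}, we get $u\ge cD_+^2$ on $\{k\le0\}$. Since $u\to0$ on $\{k=0\}$ as $t\uparrow T$, we also get $b\uparrow b_T$.

\emph{Step 2: the speed of the boundary.}
We claim that
\begin{equation}\label{speed}
0\le-u_t\le Cu_n/\ell(s)\qquad\text{on }\{u>0,\ k\le0\}.
\end{equation}
Fix such a point. Write $Y_{t+sr}=y+msr+\sqrt sB_r$ for $0\le r\le1$, where $B$ is a standard Brownian motion. Let $t+s\eta$ be the optimal stopping time and put $\mathcal G=\{\eta=1,\ \Sigma(Y_T)>\Gamma\}$. Keep $\eta$ and $\mathcal G$ fixed and vary the initial point. Since discounted prices are martingales,
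\[
u(T-\tilde s,\tilde y)\ge
e^{-\rho\tilde s}\E\big[\Sigma(\tilde y+m\tilde s+\sqrt{\tilde s}B_1)-\Gamma;\mathcal G\big]
-\Gamma\,\E[1-e^{-\rho\tilde s\eta}],
\]
with equality at $(s,y)$. Both sides are smooth there, so their derivatives agree. Hence
\[
u_n=\kappa e^{-\rho s}\E[\Sigma(Y_T);\mathcal G],\qquad
-u_t\le Cs^{-1/2}\E[\Sigma(Y_T)(1+|B_1|);\mathcal G]-c\,\E\eta .
\]
Let $\eta_0=1\wedge\inf\{r:|B_r|=1\}$. Then $\mathcal G\subset\{\eta\ge\eta_0\}$ and
\[
\PP(\eta\ge\eta_0)\le\E\big[\eta\wedge\eta_0+|B_{\eta\wedge\eta_0}|^2\big]\le(n+1)\E\eta .
\]
We have $\Sigma(Y_T)\le Ce^{C|B_1|}$. The strong Markov property at $\eta_0$ therefore gives
\[
\E[\Sigma(Y_T)(1+|B_1|);\mathcal G,\ |B_1|>R]\le Ce^{-R^2/4}\,\E\eta .
\]
Take $R$ to be a large multiple of $\sqrt{L(s)}$. This part of the expectation is then absorbed by $-c\,\E\eta$, and the remaining part gives \eqref{speed}.

By \eqref{speed}, $u$ remains zero along a curve that starts in $\St$, runs backward in time, and moves in the direction $-e_n$ at speed $C/\ell(s)$. Thus $0\le b_t\le C/\ell(s)$. Integration gives $b_T-b\le CH(s)$.

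\emph{Step 3: distance from the strike.}
Holding until maturity gives $u\ge e^{-\rho s}\E(\Sigma(Y_T)-\Gamma)_+-hs$. Moreover,
\[
k(Y_T)\ge k(y)+\sqrt s\,(B_1^n-C|B_1'|-C).
\]
If $k(y)\ge-3c_*H(s)$ and $c_*\le1/6$, then $\PP(k(Y_T)\ge\sqrt s)\ge ce^{-L(s)/4}\ge cs^{1/4}$. So $u\ge cs^{3/4}$ for $s\le s_*$, where $s_*>0$ does not depend on $c_*$.

For $s_*\le s\le2T$ and $k\le0$, the European price is bounded below by a positive constant, while $g\le\kappa\Gamma|k|$. Decreasing $c_*$ gives the same lower bound for $u$ when $-3c_*H(s)\le k\le0$. It extends to $k>0$ by monotonicity. This completes the estimates in (i) and (ii).

\emph{Step 4: regularity at scale $\ell$.}
Convexity, the equation and \eqref{speed} give
\[
0\le u_{nn}\le\Delta u\le C(1+u_n/\ell(s))\qquad\text{on }\{u>0,\ k\le0\}.
\]
By Gronwall's inequality, $u_n\le CD$ there when $D\le\ell(s)$. Convexity also gives $u_n\ge u/D\ge cD$.

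By (i), a cylinder of radius $c\,\ell(s_0)$ around the given boundary point has the inclusion stated in (iii), provided $c$ is small. Dilate it to unit size, and divide $u$ by the squared radius. The boundary is then uniformly Lipschitz in space and time. Also $u_n\asymp D$ and $|\nabla u|+|u_t|\le CD$, with uniform constants. These derivatives solve $\A f=0$ in $\{D>0\}$. A linear change $y\mapsto y-mt$, multiplication by $e^{-\rho t}$, and a time reversal with a fixed time scaling make them caloric.

We now apply Appendix \ref{s:BH} to $u_j/u_n$ and $u_t/u_n$. Statement (a) shows that the level sets of $u$ are uniformly $C^{1,\alpha}$ in space and time. Hence so is $b$, with $b_j=-u_j/u_n$ and $b_t=-u_t/u_n$ on the boundary. Statement (b) and these identities gain one derivative of $b$ at each application. We obtain smoothness, with uniform bounds of any fixed order on a smaller cylinder. Schauder estimates then bound the third spatial derivatives of $u$ up to the boundary. The expansion in the proof of Theorem \ref{t:disp} now gives (iii).

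\subsection{Proof of Lemma \ref{l:rule}}

(i) For $\lam=0$ the bounds on $Z$ follow from Lemma \ref{l:apriori}. Let $\lam>0$. Extend $b$ by $b_T$ for $t\ge T$, and define
\[
\Psi(t,y)=K\int_0^\infty e^{-Kr}\,\PP_{t,y}\big(D(t+r,Y_{t+r})\le0\big)\,dr\in[0,1].
\]
The resolvent equation gives $\A(1-\Psi)\le K(\one_\St-\Psi)$ before $T$.

Fix $\delta>0$ and a point with $k\le0$, so that $D\le C$. The function $b$ is nondecreasing in time and Lipschitz in space. Hence the probability in the integral is at least some $c_\delta>0$ for $\delta D_+^2\le r\le\delta D_+^2+1/K$. Consequently $\Psi\ge c_\delta e^{-1}e^{-\delta KD_+^2}$. On the other hand, Lemma \ref{l:geom}(ii) gives
\[
\beta_\lam(Kw+C_2)\le\lam e^{-C_2/\lam}e^{-cKD_+^2/\lam}.
\]
Take $\delta=c/\lam$, and then $C_2$ so large that the right side is at most $h\Psi$. Then $C_2+h(1-\Psi)$ is a supersolution of the equation for $Z$ in $\{k<0\}$. We have $Z=0$ at maturity, and Lemma \ref{l:apriori} bounds $Z$ on $\{k\ge0\}$. Comparison gives $Z\le C_2+h+\lam\log(1+Ks)p$.

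If $k\le-c_*H(s)$, Doob's inequality gives $p\le Cs/H(s)^2=C/L(s)$. The remaining bound follows from $\log(1+Ks)\le\log(1+N(s)^2)+\log L(s)$.

(ii) and (iii). We first show that
\begin{equation}\label{deep}
\vp\le g\quad\text{where}\quad D\le-C\sqrt{\log(e+N(s))/K}.
\end{equation}
Let $(t_0,\bar y)$ be such a point, and put $\Lambda=\log(e+N(T-t_0))$. The cylinder $[t_0,T)\times\{|y-\bar y|\le R\}$ lies in $\St$ for $R=C_3\sqrt{\Lambda/K}$. Here $C_3$ can be made as large as we wish by increasing $C$, and $R\le1$ for large $K$.

For a small fixed $c_3$, the function $\bar Z=c_3K(|y-\bar y|^2+t-t_0)$ satisfies
\[
\A\bar Z\le K(h-\lam\log2)\le K(h-\beta_\lam(\bar Z))
\]
in this cylinder. It dominates $Z$ at maturity. By (i), it also dominates $Z$ on the lateral boundary if $C_3$ is large. Thus $Z(t_0,\bar y)\le0$, which proves \eqref{deep}.

Now suppose $N(s)\ge N_0$, with $N_0$ large. Lemma \ref{l:layer} applies in each cylinder of Lemma \ref{l:geom}(iii), with $N=c_1N(s)$ and $\Lambda=C\log(e+N(s))$. It proves (ii) for $|D|\le c_1\ell(s)/4$. Below this strip, use \eqref{deep}. Above it, either $k\ge0$ or $Kw\ge cN_0^2>h$, and \eqref{nostop} applies. Finally, (iii) follows from (ii) when $N(s)\ge N_0$, and from \eqref{deep} otherwise.

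\subsection{Proof of Theorem \ref{t:regret}}

(i) By \eqref{veq}, the regret is the sum of a loss from stopping early and a loss from stopping late:
\begin{equation}\label{split}
\Reg(K,\lam)=\E[e^{-\rho\tau}w(\tau,Y_\tau)]+h\,\E\int_0^\tau e^{-\rho t}\one_\St(t,Y_t)\,dt .
\end{equation}
For an interval $I\subset[0,T)$, let $\Reg_I$ be the part of this sum with $\tau\in I$ in the first term and $t\in I$ in the second.

\emph{Step 1: the loss near maturity.}
For $1/K\le s\le T$, let $\mathcal E_s$ be the event that $\tau\ge T-s$ and $k(Y)\le0$ at some time in $[T-s,T]$. On this event, Lemmas \ref{l:rule}(iii) and \ref{l:geom}(i) give
\[
-CH(s)\le k(Y_{T-s})\le C\sup_{T-s\le t\le T}|Y_t-Y_{T-s}| .
\]
If $s\le T/2$, then $k(Y_{T-s})$ has a uniformly bounded density and is independent of the supremum. Hence $\PP(\mathcal E_s)\le CH(s)$. This bound is trivial for $s>T/2$.

Suppose that $I\subset[T-s,T)$ and $0<\delta\le1$, and that at all times in $I$
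\begin{equation}\label{delta}
\{D\le-\delta\}\subset\{\vp\le g\}\subset\{w\le C\delta^2\}.
\end{equation}
We claim that
\begin{equation}\label{block}
\Reg_I\le C\delta^2H(s).
\end{equation}
For the first term in \eqref{split}, this follows from $\{\tau\in I\}\subset\mathcal E_s$.

For the second, let $\eta_1$ be the first visit to $\St$ in $I$, and let $\eta_{j+1}$ be the first such visit at or after $\eta_j+\delta^2$. Recall that $b$ is nondecreasing in time and Lipschitz in space. Given the past at $\eta_j$, with probability at least $c$ either $I$ has ended by $\eta_j+\delta^2$ or $D\le-\delta$ at that time. The expected number of these visits before $\tau$ is therefore at most $\PP(\mathcal E_s)/c$. Each accounts for at most $\delta^2$ units of time in $\St$. This proves \eqref{block}.

By \eqref{nostop} and Lemma \ref{l:rule}(iii), condition \eqref{delta} always holds with $\delta=C/\sqrt K$. Thus
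\begin{equation}\label{tail}
\Reg_{[T-s,T)}\le CH(s)/K,\qquad1/K\le s\le T .
\end{equation}

\emph{Step 2: the loss before a fixed time $T'<T$.}
Write $\xi=\xi(\lam/h)$. By Lemma \ref{l:rule}(ii), $\sqrt Kd(\tau,Y_\tau)=\xi+o(1)$ uniformly on $\{\tau\le T'\}$. The process $d(t,Y_t)$ is positive before $\tau^*$. On $\{\tau^*<T\}$ it takes negative values immediately afterwards, because its diffusion coefficient does not vanish. Hence $\tau\to\tau^*$ almost surely on $\{\tau^*<T'\}$. On $\{\tau^*>T'\}$ we have $\tau>T'$ for large $K$, and $\PP(\tau^*=T')=0$.

Let $q'=\E[e^{-\rho\tau^*};\tau^*<T']$. Near the boundary $w=hd_+^2+O(d_+^3)$, so bounded convergence gives
\[
K\,\E[e^{-\rho\tau}w(\tau,Y_\tau);\tau<T']\to h\xi_+^2q' .
\]
Before $\bar\tau=\tau\wedge T'$ we have $d_-\le C/\sqrt K$, and hence $\A(d_-^2)=(1+O(K^{-1/2}))\one_\St$. It\^o's formula gives
\begin{equation}\label{late}
Kh\,\E\int_0^{\bar\tau}e^{-\rho t}\one_\St\,dt
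=(1+o(1))\,h\,\E[e^{-\rho\bar\tau}Kd_-^2(\bar\tau,Y_{\bar\tau})]\to h\xi_-^2q' .
\end{equation}
Add these limits, let $T'\uparrow T$, and use \eqref{tail}.

(ii) Let $f=\vp-\Gamma+\Sigma\ge\vp-g$. We have $h\le\beta_\lam(0)$, and $\beta_\lam$ is convex with $\beta_\lam'(0)=-1/2$. Therefore
\[
\A f=h-\beta_\lam(K(\vp-g))\le\beta_\lam(0)-\beta_\lam(Kf)\le Kf/2 .
\]
It follows that $f\ge e^{-(\rho+K/2)s}\E_{t,y}(\Sigma(Y_T)-\Gamma)_+>0$ for $t<T$. Since also $\vp>0$, we conclude that $\vp>g$ before maturity.

\subsection{Proof of Theorem \ref{t:main}}

\emph{Upper bound.}
Let $\lam=\lam_*$, so that $\xi=0$. Define $s_K\ge1/K$ by $N(s_K)=N_0$. For $s\ge s_K$,
\[
H(s)=N(s)L(s)/\sqrt K\le CN(s)K^{-1/2}\log K .
\]
By \eqref{tail}, the interval $[T-s_K,T)$ contributes at most $CK^{-3/2}\log K$.

For each $j\ge0$ with $2^js_K<T$, put $N_j=N(2^js_K)\ge2^{j/2}$ and $I_j=[(T-2^{j+1}s_K)_+,T-2^js_K)$. Lemmas \ref{l:rule}(ii) and \ref{l:geom}(iii) give \eqref{delta} on $I_j$ with $\delta=C\log(e+N_j)/(N_j\sqrt K)$. By \eqref{block},
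\[
\sum_j\Reg_{I_j}\le C\,\frac{\log K}{K^{3/2}}\sum_j\frac{\log^2(e+N_j)}{N_j}\le C\,\frac{\log K}{K^{3/2}} .
\]

\emph{Lower bound.}
Fix $\theta_1\in(\theta_*,1/\log2)$ and $\lam_1=\theta_1h$. The second term in \eqref{split} is nondecreasing in $\lam$. Since $\xi(\theta_1)<0$, \eqref{late} gives $\inf_{\lam\ge\lam_1}\Reg(K,\lam)\ge c/K$.

It remains to treat $\lam\le\lam_1$. We show that all these policies stop too early when the boundary moves fast. Put $\zeta=-hz_{\theta_1}/4\in(0,h/4]$. For a constant $A\ge1$, define
\[
J(t,y)=K\,\E_{t,y}\int_t^{(t+A/K)\wedge T}\one_{\{D(r,Y_r)>0\}}\,dr .
\]

\emph{Step 1: a criterion for stopping.}
We claim that $A$ can be chosen so that, for large $K$ and all $\lam\le\lam_1$,
\begin{equation}\label{crit}
A\le Ks\le\log K,\quad Ku\le\zeta,\quad hJ\le\zeta\qquad\Longrightarrow\qquad\vp\le g .
\end{equation}
By monotonicity it suffices to take $\lam=\lam_1$. Start at a point $(t,y)$ satisfying the three conditions. Let $\eta$ be the time elapsed until $Z\le-3\zeta$, capped at $A/K$. Before this time, \eqref{veq} gives
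\[
\A Z\ge K(c_2-h\one_{\{D>0\}}),\qquad c_2=h-\beta_{\lam_1}(-3\zeta)>0 .
\]
Hence
\[
Z(t,y)\le\E\big[e^{-\rho\eta}\big(Z(t+\eta,Y_{t+\eta})-c_2K\eta\big)\big]+hJ(t,y).
\]
Choose $A$ so that $c_2A\ge C+3\zeta$, with $C$ from Lemma \ref{l:rule}(i). Whether or not the cap is reached, the expression in parentheses is then at most $-3\zeta+\lam_1\log(1+Ks)p(t+\eta,Y_{t+\eta})$. Since $p$ is a supermartingale along $Y$,
\[
Z(t,y)\le-3\zeta e^{-\rho A/K}+\lam_1\log(1+Ks)\,p(t,y)+\zeta .
\]
By Lemma \ref{l:geom}(ii), the conditions $Ku\le\zeta$ and $s\ge1/K$ force $k<-3c_*H(s)$ for large $K$. So $p\le C/\log K$, and the middle term tends to zero. Thus $Z\le-\zeta$, and $K(\vp-g)=Kw+Z\le0$.

\emph{Step 2: the criterion holds on average.}
For $\ep\in(0,1]$, to be fixed, set
\begin{gather*}
s_1=\ep K^{-1}\log K,\qquad t_1=T-s_1,\qquad H_1=c_*H(s_1)\sim c_*\sqrt\ep\,K^{-1/2}\log K,\\
\mathcal W=\{y:|y'|\le1,\ -2H_1\le k(y)\le-H_1\}.
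\end{gather*}
Start $Y$ at time $t_1$ with the uniform distribution on $\mathcal W$. Initially $Ku>\zeta$, by Lemma \ref{l:geom}(ii). Let $\eta$ now be the first time at which $Ku\le\zeta$. At time $T-A/K$, Lemma \ref{l:geom}(i) gives
\[
D\le-H_1+C|Y_{T-A/K}-Y_{t_1}|+CH(A/K).
\]
Both $\sqrt{s_1}$ and $H(A/K)$ are $o(H_1)$. Therefore $\PP(\eta\le T-A/K)\to1$.

On the event $\{\eta\le T-A/K\}$, Lemma \ref{l:geom}(ii) shows that the path is in the money at $\eta$ and that $D(\eta,Y_\eta)\le C/\sqrt K$. For $t\in[\eta,\eta+A/K]$, monotonicity of $b$ then gives
\[
D(t,Y_t)\le O_t:=C/\sqrt K+C\sup_{t_1\vee(t-A/K)\le r\le t}|Y_t-Y_r| .
\]
Condition on $Y'_{t_1}$ and on all increments after $t_1$. Then $O_t$ is fixed, and $D(t,Y_t)$ is uniform on an interval of length $H_1$. Since $\E O_t\le C\sqrt{A/K}$, the strong Markov property gives
\[
\E[J(\eta,Y_\eta);\eta\le T-A/K]\le K\int_{t_1}^T\PP(0<D(t,Y_t)\le O_t)\,dt
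\le\frac{Cs_1\sqrt{AK}}{H_1}\le C\sqrt{A\ep}.
\]
Fix $\ep$ so small that the last bound is at most $\zeta/(4h)$. For large $K$, with probability at least $1/2$, the conditions in \eqref{crit} hold at $(\eta,Y_\eta)$. On this event every policy with $\lam\le\lam_1$ stops no later than $\eta$. It stops in the money, and hence at a point where $w=u\ge\zeta/K$.

\emph{Step 3: reaching $\mathcal W$.}
Return to the process started from $y^0$ at time $0$. We claim that
\begin{equation}\label{survive}
\PP(\tau>t_1,\ Y_{t_1}\in dy)\ge c\,dy\quad\text{on }\mathcal W,
\end{equation}
uniformly in $\lam$ and in large $K$. The density of $Y_{t_1}$ is bounded below on $\mathcal W$, so it suffices to consider the Brownian bridge ending at $y\in\mathcal W$. With $r=t_1-t$, represent it as
\[
Y_t=y+\frac r{t_1}(y^0-y)+B_r-\frac r{t_1}B_{t_1}.
\]
For every $\delta>0$, the event $\{|B_r|\le\delta H(r)\text{ for all }0<r\le T\}$ has positive probability. Indeed, the law of the iterated logarithm handles a short initial interval, and independent increments handle the rest. By the Cameron--Martin formula, for any fixed $A_3$ the event
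\[
\{|B_r-A_3r(t_1-r)e_n|\le\delta H(r)\text{ for all }0<r\le t_1\}
\]
has probability bounded below, uniformly in $t_1\in[T/2,T]$. On this event, Lemma \ref{l:geom}(i) and the Lipschitz continuity of $k$ give
\begin{align*}
D(t,Y_t)&\ge D(0,y^0)+(A_3t_1/2-C)t-C\delta,&&0\le t\le t_1/2,\\
k(Y_t)&\ge-2H_1+(A_3t_1/2-C)r-C\delta H(r),&&t_1/2\le t\le t_1 ,
\end{align*}
where $C$ does not depend on $A_3$ or $\delta$. Take $A_3$ large and $\delta$ small. The first bound is then at least $D(0,y^0)/2>0$, and the second is at least $-3c_*H(T-t)$. By Lemma \ref{l:geom}(ii) and \eqref{nostop}, the policy does not stop on $[0,t_1]$ when $K$ is large. This proves \eqref{survive}.

Combining Steps 2 and 3 with \eqref{split}, we obtain
\[
\inf_{\lam\le\lam_1}\Reg(K,\lam)\ge c\,|\mathcal W|\,e^{-\rho T}\frac{\zeta}{2K}\ge c\,\frac{\log K}{K^{3/2}} .
\]
This completes the proof.

\section{Boundary Harnack estimates}\label{s:BH}

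Let $\Omega=Q_1\cap\{y_n>b(t,y')\}$, where $b(0,0)=0$, and put $D=y_n-b$. Let $f_1,f_2$ be caloric in $\Omega$, with $|f_1|\le MD$ and $D/M\le f_2\le MD$. We use the following two known results.

\begin{itemize}
\item[(a)] If $b$ is Lipschitz in $(t,y')$, then $f_1/f_2$ is H\"older continuous up to the boundary in a smaller cylinder. See \cite{ACS} and \cite{FSY}, applied to the positive functions $f_1+2M^2f_2$ and $f_2$.

\item[(b)] Let $0<\alpha<1$. If $b$ is $C^{1,\alpha}$ in $(t,y')$, then $f_1/f_2$ belongs to the parabolic H\"older class of order $1+\alpha$ up to the boundary in a smaller cylinder. If $b$ also belongs to the parabolic H\"older class of order $j+\alpha$ for an integer $j\ge2$, then so does $f_1/f_2$. See \citet[Theorems 2.2 and 3.1]{BG}.
\end{itemize}

The exponent in (a), the size of the smaller cylinder, and the norm of the quotient are controlled by $n$, $M$, the orders involved and the stated norms of $b$. The flatness normalization in \cite{BG} is obtained by a rotation and a fixed dilation. Their normalization of the denominator is supplied by $f_2\asymp D$.

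\end{document}
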